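# Ranking Additional Observation Data in Inventory Control: At High Service Levels, a Reorder Cost Leaves Only Blackwell's Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one source of additional observation data (AOD) is better than another in the discounted inventory model of Malladi, Erera and White, with linear holding and backorder costs $h$ and $p$. Blackwell's order is always sufficient. When stronger modulation states mean more demand, one expects Lehmann's weaker accuracy order to suffice. We show that a reorder cost defeats this expectation. Fix any reorder cost $K>0$, discount factor $\beta\in(0,1)$ and ratio $p/h>2/\beta$. If one source does not Blackwell-dominate another, then it has strictly higher optimal cost in some instance with these parameters that has totally positive data and satisfies the attainability condition AC. The reason is that such instances reproduce, to first order, every finite repeated decision problem. In contrast, when $K=0$ and the instances and sources are totally positive, Lehmann's order is necessary and sufficient, with or without AC.

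## 1 Introduction

We study the periodic review model of Malladi, Erera and White [1]. A hidden Markov chain, the modulation process, drives demand. The controller sees demand and an AOD process, such as a macro-economic indicator. In [1], the value of information is discussed through the classical fact that garbling the observations cannot lower the optimal cost.

That fact rarely helps a firm choose between two indicators, because one is seldom a garbling of the other. For example, an indicator with fewer false alarms in a recession, and otherwise unchanged, need not be comparable with the original. The usual remedy is Lehmann's accuracy order, which is designed for problems where higher states call for higher actions. Inventory control appears to be such a problem. We therefore ask: **which order on AOD processes does the inventory problem itself induce?**

Section 2 describes the model. We call an instance *monotone* if its transition and demand probabilities are totally positive.

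Section 3 contains the main result. Fix $K>0$, $\beta$ and $p/h>2/\beta$. The last condition says that the critical ratio $p/(p+h)$ exceeds $2/(2+\beta)$, which is about $0.68$ when $\beta=0.95$. We show that the monotone instances satisfying AC induce exactly Blackwell's order. The instance may choose the demand law and the common scale of $h$ and $p$. Thus, in this range, total positivity and AC allow no comparison beyond those valid for all decision problems.

The proof embeds an arbitrary decision problem in the choice of the order-up-to level. The embedding also shows that this level can vary with the belief in any prescribed order, and that accuracy can hurt in the Bayesian model with static modulation. We solve one example in closed form, in which every reduction of a false alarm rate from $1/2$ to $1/4$ raises the optimal cost.

Section 4 shows that the reorder cost is responsible. When $K=0$, monotone instances induce exactly Lehmann's order on totally positive sources. Section 5 concludes, and the longer proofs are in the Appendix.

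### 1.1 Literature Review

**Comparison of experiments.** Blackwell [2] characterized the experiments preferred in all decision problems, and Lehmann [3] those preferred in monotone problems; see also Jewitt [4]. Lehmann's theorem has been extended to the interval dominance order [5], to general monotone problems [6], and to samples of several signals about a fixed state [7]. Cheng and Kim [8] give local conditions for an information measure to respect Lehmann's order. Our Lemma 3 is in that spirit. Renou and Venel [9] and Whitmeyer and Williams [10] characterize dominance over all discounted decision problems, and we use their criterion in Corollary 2.

**Partially observed Markov decision processes (POMDPs).** The standard comparison combines garbling with concavity of the value function, as in White and Harrington [11]. The closest work on weaker orders is by Krishnamurthy. He combines Lehmann precision with further conditions to bound optimal policies [12]. He also compares conditional mean estimates, with an application to two-state controlled sensing [13]. These papers give sufficient conditions and do not treat inventory costs.

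**Inventory control.** For $K=0$, Treharne and Sox [14] proved that belief-dependent base stock policies are optimal. Our Lemma 2 follows the method of Lovejoy [15], applied to marginal units as in Muharremoglu and Tsitsiklis [16]. For $K>0$, the $(s,S)$ theory of Scarf [17] and the bounds of Veinott and Wagner [18] are carried over to the present model in [1]. We know of no published work that identifies the information order induced by either case.

## 2 Problem Description and Preliminary Results

### 2.1 Problem Definition

The modulation process $\mu(t)$ has states $1,\dots,N$. Demand takes finitely many nonnegative integer values, and
$$P_{ij}(d)=\Pr\big(d(t+1)=d,\ \mu(t+1)=j\mid \mu(t)=i\big).$$
A *channel* is a finite stochastic matrix $R=\{r_{jz}\}$. The observation $z(t+1)$ is drawn from row $\mu(t+1)$ of $R$, conditionally independently of everything else. We write $R_z=\operatorname{diag}(r_{1z},\dots,r_{Nz})$.

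At each epoch the controller raises the integer inventory level from $s$ to $y\ge s$, paying $K$ if $y>s$. It then pays $c(y,d)=h(y-d)^++p(d-y)^+$, and the next level is $y-d$. We assume $h,p>0$ and $0<\beta<1$. An *instance* consists of $P(\cdot),h,p,K$ and $\beta$. It does not include the channel.

### 2.2 The POMDP Model

Beliefs $x$ are row vectors. After observing $(d,z)$, the belief is $\lambda(d,z,x)\propto xP(d)R_z$. We extend functions of the belief to all $x\ge0$ by positive homogeneity. Let $L(x,y)=\sum_d xP(d)\mathbf 1\,c(y,d)$. The optimal cost $v=v^R$ satisfies, for a belief $x$,
$$v(x,s)=\min_{y\ge s}\big\{K\,1(y>s)+G(x,y)\big\},\qquad G(x,y)=L(x,y)+\beta\sum_{d,z}v\big(xP(d)R_z,\,y-d\big).$$
Costs are nonnegative and $L(x,y)\to\infty$ as $y\to\infty$. Hence the value iterates $v_n$, started from $v_0=0$, converge to $v$ [19].

The *myopic level* $s^*(x)$ is the smallest minimizer of $L(x,\cdot)$. Condition **AC** of [1] requires $s^*(x)-d\le s^*(\lambda(d,z,x))$ for every belief $x$ and every $(d,z)$ of positive probability.

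### 2.3 Monotone Instances and Two Orders

A nonnegative function $f$ on a product of chains is MTP2 if $f(\omega\vee\omega')f(\omega\wedge\omega')\ge f(\omega)f(\omega')$. For matrices we say TP2. An instance is **monotone** if $P_{ij}(d)$ is MTP2 in $(i,d,j)$. This includes $P_{ij}q_{jd}$ and $q_{id}P_{ij}$ whenever $P$ and $q$ are TP2.

For nonzero $x,x'\ge0$, write $x\le_r x'$ if $x_jx'_i\le x_ix'_j$ for all $i<j$. A vector is *single crossing* if its entries are $\le0$ up to some index and $\ge0$ after it.

- **Blackwell's order.** $R\succeq_B R'$ if $R'=RM$ for some stochastic matrix $M$.
- **Lehmann's order.** For TP2 channels, $R\succeq_L R'$ if, for every single crossing row vector $g$,
$$\sum_z (gR_z\mathbf 1)^+\ \ge\ \sum_z (gR'_z\mathbf 1)^+. \tag{1}$$

Inequality (1) is the decision-theoretic form of Lehmann's quantile condition [3, 4].

**Lemma 1.** *If $R\succeq_B R'$, then $v^R\le v^{R'}$ in every instance.*

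This is classical: a controller with $R$ can simulate $R'$.

## 3 When There Is a Reorder Cost

Throughout this section, fix $K>0$, $\beta\in(0,1)$ and $\varrho>2/\beta$. Let $\mathcal I$ be the class of monotone instances with this $K$ and $\beta$, with $p/h=\varrho$, and with the same myopic level $s^*(x)$ at every belief. These instances satisfy AC for every channel.

### 3.1 Main Result

**Theorem 1.** *For any two channels, the following are equivalent:*

1. *$R\succeq_B R'$.*
2. *$v^R\le v^{R'}$ in every instance of $\mathcal I$.*

*If they fail, then some instance of $\mathcal I$, with an independent and identically distributed modulation process, has $v^R(x,0)>v^{R'}(x,0)$ at every belief $x$.*

In particular, whenever $R$ is more accurate than $R'$ in Lehmann's sense but not in Blackwell's, replacing $R'$ by $R$ raises the optimal cost of some instance in $\mathcal I$.

### 3.2 Every Decision Problem Is an Inventory Problem

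Consider actions $a=0,\dots,A$, with $A\ge1$, and arbitrary losses $u_i(a)$. Let $\phi(x)=\min_a xu(a)$. For a transition matrix $P$, put
$$J^R(x)=\sum_{t\ge0}\beta^t\sum_{z_1,\dots,z_t}\phi\big(xPR_{z_1}\cdots PR_{z_t}\big).$$
This is the least discounted loss of a decision maker who faces $u$ in every period and sees only the AOD.

**Proposition 1.** *Let $P$ be a TP2 transition matrix and $u$ a loss table. Put $p=K/A$ and $h=p/\varrho$, and let $b>2A+K/h$ be an integer. There is a constant $c_0>0$, and for every small $\varepsilon>0$ there is a demand matrix $q$, such that the instance $P_{ij}(d)=q_{id}P_{ij}$ has the following properties.*

*(a) It belongs to $\mathcal I$, with $s^*\equiv b$.*

*(b) At belief $x$ and zero inventory, every optimal order-up-to level is $b+a$ for some $a$ with $xu(a)\le\phi(x)+O(\varepsilon)$.*

*(c) $v^R(x,0)=C_\varepsilon(x)+c_0\varepsilon J^R(x)+O(\varepsilon^2)$, where $C_\varepsilon$ does not depend on $R$.*

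*The error terms are uniform in $x$ and $R$.*

The construction makes the levels $b,\dots,b+A$ almost equally good for the current period. Rare low demands leave enough stock to postpone the next order, and different low demands reward different levels. We use their probabilities to encode $u$, on scales far enough apart to preserve total positivity. Since $b$ may be as large as we like, $K$ may be negligible compared with the cost of holding one period's demand.

*Proof of Theorem 1.* Lemma 1 shows that 1 implies 2. Suppose that 1 fails. Then $R'$ has at least two signals and lies outside the compact convex set $\{RM\}$. By separation, there are losses $u_i(z')$, with the signals of $R'$ as actions, such that
$$\min_M\sum_{i,z'}u_i(z')(RM)_{iz'}>\sum_{i,z'}u_i(z')r'_{iz'}.$$
For the uniform belief $\pi$, this gives $\sum_z\phi(\pi R_z)>\sum_z\phi(\pi R'_z)$. Let every row of $P$ equal $\pi$. Then
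$$J^R(x)=\phi(x)+\frac{\beta}{1-\beta}\sum_z\phi(\pi R_z).$$
So $J^R-J^{R'}$ is a positive constant, and Proposition 1(c) with small $\varepsilon$ finishes the proof. ∎

The embedding also shows how little the belief partition is constrained when $K>0$.

**Corollary 1.** *Let $x^0,\dots,x^A$ be distinct beliefs, listed in any order, with $A\ge 1$. Some instance of $\mathcal I$ has, for every channel, optimal order-up-to level $b+a$ at the state $(x^a,0)$.*

*Proof.* Take $u_i(a)=\|x^a-e_i\|^2$, where $e_i$ is the $i$th unit vector. Then $xu(a)$ equals $\|x-x^a\|^2$ plus a term independent of $a$. Apply Proposition 1(b). ∎

Thus, even with two modulation states, the order-up-to level can fall through arbitrarily many values as the belief moves toward the state with higher demand.

### 3.3 An Example

The cost differences in Proposition 1 are small. The next example is exact.

**Example 1.** Let $N=3$, $h=1$, $p=10$, $K=2$ and $\beta=3/4$. The states $\mu(t)$ are independent with law $\pi=(20,20,1)/41$, and $d(t+1)=\mu(t)$. The channel $R^\theta$ reports "high" with probabilities
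$$(\theta,\ 1/2,\ 3/4),\qquad 1/4\le\theta\le1/2,$$
in the three states, and "low" otherwise. Here $\theta$ is the false alarm rate in the weakest state.

The instance is monotone and satisfies AC, and lowering $\theta$ improves the channel in Lehmann's order. Nevertheless,
$$v^{R^\theta}(\pi,0)=\frac{448}{41}-3\cdot\frac{20\theta-5}{82+30\theta}. \tag{2}$$
The cost rises steadily, from $10.77$ to $10.93$, as the false alarm rate falls from $1/2$ to $1/4$. At $\theta=1/4$ the indicator is worthless.

The explanation is that a third unit is useful if demand is 3, where it prevents a shortage. It is also useful if demand is 1, where the leftover saves the next order. It is wasted only if demand is 2. False alarms in state 1 therefore help.

### 3.4 Static Modulation

Let $\widehat R$ be the experiment that draws $t\ge0$ with probability $(1-\beta)\beta^t$ and then reveals $t$ together with $t$ independent signals from $R$. Blackwell dominance between such experiments is the criterion of [9, 10].

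**Corollary 2.** *If $\widehat R'$ is not a garbling of $\widehat R$, then some instance of $\mathcal I$ with static modulation has $v^R(x,0)>v^{R'}(x,0)$ at the uniform belief. For every $\beta\in(0,1)$, this applies to $R=R^{1/4}$ and $R'=R^{1/2}$.*

## 4 When There Is No Reorder Cost

Let $K=0$, and let $S^R(x)$ be the smallest minimizer of $G(x,\cdot)$. We do not assume AC, so $S^R$ need not be myopic.

**Theorem 2.** *Let $K=0$, and let $R$ and $R'$ be TP2 channels.*

*(a) If $R\succeq_L R'$, then in every monotone instance*
$$v^R\le v^{R'}\qquad\text{and}\qquad S^R(x)\le S^{R'}(x)\le s^*(x)\quad\text{for all }x.$$

*(b) Otherwise, for any $h,p,\beta$, some monotone instance satisfying AC has $v^R(x,0)>v^{R'}(x,0)$ at every belief.*

So, at any given belief, a more accurate indicator weakly lowers the base stock level. The proof uses three lemmas.

Let $G_n$ be $G$ with $v_n$ in place of $v$, and let $S_n(x)$ be the smallest minimizer of $G_n(x,\cdot)$. Define
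$$\Delta_n(x,k)=G_n(x,k)-G_n(x,k-1),\qquad W_n(x,k)=v_n(x,k)-v_n(x,k-1).$$

**Lemma 2.** *Let $K=0$, the instance monotone and the channel TP2. Then $W_{n+1}=\Delta_n^+$. On beliefs, $\Delta_n$ is nondecreasing in $k$ and nonincreasing in $x$ with respect to $\le_r$. Hence $S_n(x)=\max\{k:\Delta_n(x,k)<0\}$ is nondecreasing in $x$. It lies between the smallest and largest demands.*

Call a function $F$ on $\mathbb R^N_+$ *regular* if it is the minimum of finitely many linear functions and the strictly positive vectors split into finitely many cells with two properties:

- On each cell, $F$ equals one of these linear functions.
- If $x\le_r x'\le_r x''$ and $x,x''$ lie in a cell, then so does $x'$.

**Lemma 3.** *If $F$ is regular and $R\succeq_L R'$, then $\sum_zF(xR_z)\le\sum_zF(xR'_z)$ for all $x\ge0$.*

**Lemma 4.** *Let each $P(d)$ be TP2. Consider a recursion with finite action sets, $F_0=0$ and*
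$$F_{n+1}(x,k)=\min_a\Big\{x\gamma(k,a)+\beta\sum_{d,z}F_n\big(xP(d)R_z,\ f(k,a,d)\big)\Big\}.$$
*Suppose that under $R$, for all $n$ and $k$, some minimizing action is monotone in $x$ with respect to $\le_r$. If $R\succeq_L R'$, then every expression in braces is no larger under $R$ than under $R'$.*

## 5 Conclusions

We have identified the order that the inventory problem induces on its AOD process. Without a reorder cost, monotone instances rank TP2 channels exactly as Lehmann's order does. With a reorder cost and $\beta p>2h$, they rank channels exactly as Blackwell's order does, even under AC. In that range, unless one indicator is a garbling of the other, their ranking depends on the instance.

We do not know whether the condition $\beta p>2h$ can be removed.

## Appendix

We use three standard facts.

- Products of TP2 matrices are TP2. Multiplication by a TP2 matrix preserves $\le_r$ when the images are nonzero. Multiplication by a strictly positive TP2 matrix preserves single crossing [20].
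- Pointwise products and marginals of MTP2 functions are MTP2 [21].
- Under an MTP2 law, two functions that are nondecreasing on its support have nonnegative covariance (the FKG inequality [22]).

### A1 Proofs of Results in Section 3

**Proof of Proposition 1.** Subtracting $u(0)$ from every $u(a)$ changes $J^R$ by an amount independent of $R$. So assume $u(0)=0$.

*Step 1: the demand law.* Put $\delta_i(a)=c_0\big(u_i(a)-u_i(a-1)\big)$ for $1\le a\le A$, and $\delta_i(A+1)=0$. Choose $c_0>0$ so that $|\delta_i(a)|\le\beta p/8$. For $1\le d\le 2A$, define
$$\beta p\,\omega_i(d)=\begin{cases}\delta_i(d)-\delta_i(d+1),& d\le A,\\ 0,& A<d<2A,\\ -\delta_i(1),& d=2A.\end{cases}$$
Let $I_a=\{a,\dots,a+A-1\}$ for $1\le a\le A$. Then
$$|\omega_i(d)|\le\tfrac14,\qquad \sum_{d=1}^{2A}\omega_i(d)=0,\qquad \beta p\sum_{d\in I_a}\omega_i(d)=\delta_i(a).$$
Next define
$$M_d=4^d(N+1),\qquad m_i(d)=M_d-i-\omega_i(d),\qquad \Sigma_i=\sum_{d=1}^{2A}m_i(d),\qquad B_i(a)=\sum_{d\in I_a}m_i(d),$$
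$$\eta_a=\beta p\sum_{d\in I_a}M_d-h\sum_{d=1}^{2A}M_d,\qquad \tau=\frac{A(\beta p-2h)}{p}.$$
The assumption $\varrho>2/\beta$ gives $\tau>0$. Substitution yields
$$\eta_a+h\Sigma_i-p\tau i=\beta p\Big(\sum_{d\in I_a}M_d-Ai\Big)=\beta pB_i(a)+\delta_i(a), \tag{3}$$
and the middle expression is positive.

The numbers $\eta_a$ are strictly increasing. So, for small $\varepsilon$, there is a strictly positive law $\nu$ on $\{b,\dots,b+A\}$ with
$$\sum_{d<b+a}\nu(d)=\frac{p+\varepsilon\eta_a}{p+h},\qquad 1\le a\le A.$$
Set
$$q_{id}=\begin{cases}\varepsilon m_i(d),&1\le d\le 2A,\\ (1-\varepsilon\Sigma_i-\varepsilon\tau i)\,\nu(d),& b\le d\le b+A,\\ \varepsilon\tau i,& d=b+A+1.\end{cases}$$

*Step 2: part (a).* We have $\frac34M_d\le m_i(d)\le M_d$, so $m_i(d+1)\ge3m_i(d)$. Also $m_i(d)-m_{i+1}(d)\in[\frac12,\frac32]$. Therefore
$$1-\frac{m_{i+1}(d)}{m_i(d)}\ \ge\ \frac1{2m_i(d)}\ \ge\ \frac{3}{2m_i(d+1)}\ \ge\ 1-\frac{m_{i+1}(d+1)}{m_i(d+1)}\ >0 .$$
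Thus the ratio $q_{i+1,d}/q_{id}$ is nondecreasing on $\{1,\dots,2A\}$, where it is less than 1 and independent of $\varepsilon$. It has a common value $1+O(\varepsilon)$ on $\{b,\dots,b+A\}$. It equals $(i+1)/i$ at $b+A+1$. Hence $q$ is TP2 for small $\varepsilon$, and the instance is monotone.

Since $L(e_i,y)-L(e_i,y-1)=(p+h)\sum_{d<y}q_{id}-p$, identity (3) gives
$$L(e_i,y)-L(e_i,y-1)=\begin{cases}-p+O(\varepsilon),& y\le b,\\ \varepsilon\big(\beta pB_i(a)+\delta_i(a)\big)+O(\varepsilon^2),& y=b+a,\ 1\le a\le A,\\ h+O(\varepsilon),& y>b+A.\end{cases} \tag{4}$$
The first line is negative and the other two are positive. So $s^*\equiv b$.

*Step 3: the value function up to $O(\varepsilon)$.* If $v_n(x,\cdot)$ is nonincreasing on $s\le b$ for all $x$, then so is $G_n(x,\cdot)$. In that case, for $s\le b$,
$$v_{n+1}(x,s)=\min\Big\{G_n(x,s),\ K+\min_{y\ge b}G_n(x,y)\Big\},$$
which is again nonincreasing. By induction and passage to the limit, $v(x,\cdot)$ is nonincreasing on $s\le b$. Consequently
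$$G(x,s)-G(x,b)\ge L(x,s)-L(x,b),\qquad s\le b. \tag{5}$$

Put $U(x)=K+\min_yG(x,y)$ and $w(x,s)=U(x)-v(x,s)$. Always $w\le K$. For $s<b-A$, the right side of (5) exceeds $Ap=K$, so $w(x,s)=0$. Comparison with the policy that never orders shows that $v$ is uniformly bounded for $b-A-1\le s\le b+A$. Hence $U$ is bounded, and so is $w$ on $s\le b+A$.

Let $x(t)$ be the belief process started from $x$, and let $Y(x)=\beta\,E\,U(x(1))$. Then
$$G(x,y)=L(x,y)+Y(x)-\beta\,E\,w\big(x(1),\,y-d(1)\big). \tag{6}$$
If $y<2b-A$, only demands $d\le2A$ contribute to the last term, and they have probability $O(\varepsilon)$. With (4), this gives three estimates:

- For $b-A\le y\le b+A$: $\;G(x,y)=L(x,b)+Y(x)+p(b-y)^++O(\varepsilon)$.
- For $b+A<y<2b-A$: $\;G(x,y)\ge L(x,b)+Y(x)+h-O(\varepsilon)$.
- For $y\ge 2b-A$: $\;G(x,y)\ge L(x,b)+Y(x)+(b-2A)h-K-O(\varepsilon)$.

Since $(b-2A)h>K$, these estimates and (5) place every minimizer of $G(x,\cdot)$ in $\{b,\dots,b+A\}$. Also $U=K+L(x,b)+Y+O(\varepsilon)$.

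The value $v(x,s)$ lies between $\min\{G(x,s),U(x)\}$ and $G(x,s)$. Therefore, for $s\le b+A$,
$$w(x,s)=w_0(s)+O(\varepsilon),\qquad w_0(s)=\big(K-p(b-s)^+\big)^+ .$$

*Step 4: the first order term.* Substitute this in (6). For $0\le a\le A$,
$$G(x,b+a)=L(x,b+a)+Y(x)-\beta\varepsilon\sum_ix_i\sum_{d=1}^{2A}m_i(d)\,w_0(b+a-d)+O(\varepsilon^2).$$
For $1\le a\le A$, the increment $w_0(b+a-d)-w_0(b+a-1-d)$ equals $p$ if $d\in I_a$, and zero otherwise. So the increment of the double sum cancels the term $\beta pB_i(a)$ in (4). Summing the increments gives
$$G(x,b+a)=x\gamma_\varepsilon+Y(x)+c_0\varepsilon\,xu(a)+O(\varepsilon^2),$$
where the vector $\gamma_\varepsilon$ does not depend on $R$. This proves (b).

Minimizing over $a$ gives
$$U(x)=K+x\gamma_\varepsilon+c_0\varepsilon\phi(x)+\beta\,E\,U(x(1))+O(\varepsilon^2).$$
Now $U$ is bounded, $v(x,0)=U(x)$ and $E\,x(t)=xP^t$. Iterating,
$$v(x,0)=\sum_t\beta^t\big(K+xP^t\gamma_\varepsilon\big)+c_0\varepsilon\sum_t\beta^tE\,\phi(x(t))+O(\varepsilon^2).$$

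The quantity $E\,\phi(x(t))$ is the least expected loss $u_{\mu(t)}(a)$ over all rules based on the first $t$ demands and signals. The joint law of these observations and $\mu(t)$ is within $O(t\varepsilon)$, in total variation, of its law at $\varepsilon=0$. At $\varepsilon=0$ the demands are independent of the states and signals. Hence $\sum_t\beta^tE\,\phi(x(t))=J^R(x)+O(\varepsilon)$, which proves (c). ∎

**Verification of Example 1.** For single crossing $g$, the left side of (1) equals
$$\max\{0,\ g\mathbf 1,\ g_1\theta+g_2/2+3g_3/4\},$$
because a positive "low" term forces a positive "high" term. If $g_1\le0$, this is nonincreasing in $\theta$. If $g_1>0$, it equals $g\mathbf 1$. So lowering $\theta$ improves the channel in Lehmann's order.

The only posteriors are proportional to $(20\theta,10,\frac34)$ and $(20(1-\theta),10,\frac14)$. Both of them, and $\pi$, satisfy
$$x_1<0.6,\qquad x_2<0.64,\qquad x_3<1/11.$$
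At these beliefs $s^*=2$ and $L(x,1)-L(x,2)=10-11x_1>K$. AC holds because $s^*\le3$ everywhere and $d\ge1$. Below, $x$ is one of these three beliefs.

Let $V(s)=\sum_zv(\pi R_z,s)$, so that $G(x,y)=L(x,y)+\beta\sum_ix_iV(y-i)$. As in Step 3, $V$ is nonincreasing on $s\le2$, equals a constant $V_-$ on $s\le1$, and is at least $V_--2$ everywhere. Thus
$$G(x,y)\ge L(x,y)+\beta V_--\tfrac32\ \text{ for all }y,\qquad G(x,y)\le L(x,y)+\beta V_-\ \text{ for }y\le3.$$
It follows that no order is placed at $s=2$ or $s=3$, and that every level $y\ge5$ is worse than $3$.

Write $V_--V(2)=2-\Theta$, with $\Theta\in[0,2]$. Then
$$G(x,3)-G(x,2)=x\cdot\big(\tfrac34\Theta-\tfrac12,\ 1,\ -10\big). \tag{7}$$
At $x=\pi$ this is $15\Theta/41\ge0$, so $V(3)\ge V(2)$. Hence $G(x,4)-G(x,3)\ge1-\frac32x_2>0$, and the optimal order-up-to level is 2 or 3.

Therefore $\Theta$ is the sum of the negative parts of (7) at the two vectors $\pi R_z$. For "low", (7) is nonnegative. For "high", it gives
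$$41\Theta=\big(10\theta-\tfrac52-15\theta\Theta\big)^+,\qquad\text{so}\qquad \Theta=\frac{20\theta-5}{82+30\theta}.$$
Finally, $V(2)=30/41+\beta V_-$ gives $V_-=4(112/41-\Theta)$, and $v(\pi,0)=2+30/41+\beta V_-$ gives (2). Without AOD, the same argument gives $\Theta=0$. ∎

**Proof of Corollary 2.** When $P$ is the identity, $(1-\beta)J^R(x)$ is the Bayes risk of $\widehat R$. We use Blackwell's theorem [2] for a finite state set. It says that if $\widehat R'$ is not a garbling of $\widehat R$, then $\widehat R$ has strictly larger Bayes risk in some problem with finitely many actions and a uniform prior. Proposition 1(c) now proves the first claim.

For the second claim, let $k$ count the "high" signals. In both experiments, the likelihood ratio of state 3 to state 2 is $3^k/2^t$, and it has the same law under state 2.

Suppose that a garbling existed. Under state 2, the ratio $\Lambda'$ of its output would be the conditional expectation of the ratio $\Lambda$ of its input. Since $E\sqrt{\Lambda'}=E\sqrt{\Lambda}$, strict concavity forces $\Lambda'=\Lambda$ almost surely. Every input has positive probability under state 2, and $3^k/2^t$ determines $(t,k)$. So the garbling preserves $(t,k)$. But under state 1, the event $t=k=1$ has different probabilities in the two experiments. ∎

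### A2 Proofs of Results in Section 4

**Proof of Lemma 2.** We have
$$\Delta_n(x,k)=E\big[(p+h)1(d<k)-p+\beta W_n(\lambda(d,z,x),k-d)\big]. \tag{8}$$
Assume inductively that $W_n$ is nonnegative, nondecreasing in $k$, nonincreasing in $x$, and zero when $k$ is at most the smallest demand.

Then $\Delta_n$ is nondecreasing in $k$. It equals $-p$ up to the smallest demand and is at least $h$ above the largest. So $v_{n+1}(x,s)=G_n(x,\max\{s,S_n(x)\})$ and $W_{n+1}=\Delta_n^+$.

Let $x^0\le_r x^1$ be beliefs. The function $\sum_ix^e_iP_{ij}(d)r_{jz}$ is MTP2 in $(e,d,z,j)$, where $e\in\{0,1\}$. Hence its marginal in $(e,d,z)$ is MTP2, and $\lambda(d,z,x^e)$ is nondecreasing in $(e,d,z)$ on the support of that marginal. The integrand of (8) is therefore nonincreasing there. By the FKG inequality, it has nonpositive covariance with $e$. That is, $\Delta_n(x^1,k)\le\Delta_n(x^0,k)$, which completes the induction. ∎

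**Proof of Lemma 3.** By continuity, assume $x>0$.

*Step 1: supermodularity.* Fix a positive vector and indices $1\le l\le l'<N$. Multiply its first $l$ entries by $\alpha>0$, and its entries after $l'$ by $\gamma>0$. Let $f(\alpha,\gamma)$ be the resulting value of $F$. We claim that $f$ is supermodular.

The function $f$ is a minimum of finitely many affine functions, so it is locally affine off finitely many lines. Move to the right along a horizontal line that is none of these and avoids their intersections. At a crossing with one of the lines, suppose that $f$ changes from the affine function $f_1$ to $f_2\neq f_1$. Then $\partial_\alpha(f_2-f_1)<0$.

Suppose also that $\partial_\gamma(f_2-f_1)<0$. Then the crossed line has negative slope. Near the crossing there are arbitrarily long sequences of points that alternate between its two sides, with $\alpha$ decreasing and $\gamma$ increasing. The corresponding vectors increase in $\le_r$.

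At each of these points, the linear function of its cell touches $f$ from above, so it restricts to $f_1$ or $f_2$ according to the side. Consecutive points thus lie in different cells. By the second property of cells, all the points lie in different cells. This is impossible, because there are finitely many.

So $\partial_\gamma f$ is nondecreasing along almost every horizontal line. Integration in $\gamma$ and continuity prove the claim.

*Step 2: channels as convex curves.* Delete zero columns. Replace $R,R'$ by $TR,TR'$, where $T$ is stochastic with $T_{ij}\propto\eta^{(i-j)^2}$ and $0<\eta<1$. The matrix $T$ is positive and TP2, so (1) is preserved. It tends to the identity as $\eta\to0$. We may therefore assume that both channels are strictly positive.

Let $C_i$ be the continuous distribution function with slope $r_{iz}$ on $(z-1,z)$. Then
$$\sum_zF(xR_z)=\int F\big(x_1\dot C_1,\dots,x_N\dot C_N\big). \tag{9}$$
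The curves $\rho_i=C_{i+1}\circ C_i^{-1}$ are piecewise linear, convex, increasing bijections of $[0,1]$. By homogeneity, (9) is invariant under reparametrization. So it depends only on $(\rho_1,\dots,\rho_{N-1})$, and it is defined for any tuple of such curves.

For $\theta\ge0$,
$$\max_\xi\big(\theta\xi-\rho_i(\xi)\big)=\theta-1+\sum_z(r_{i+1,z}-\theta r_{iz})^+ .$$
Apply (1) with $g=e_{i+1}-\theta e_i$. By convex duality, $\rho_i\le\rho_i'$ for each $i$. It now suffices to show that (9) does not increase when a single curve, the $m$th, is lowered from $\rho'$ to $\rho$.

*Step 3: lowering one curve.* Split vectors as $(y^-,y^+)$ after entry $m$. Let $\Phi(y^-,y^+)$ be the left derivative of $F(\alpha y^-,y^+)$ at $\alpha=1$. Let $\Psi(y^-,y^+)$ be the right derivative of $F(y^-,\gamma y^+)$ at $\gamma=1$. Both are homogeneous of degree one, and $F=\Phi+\Psi$. By concavity, for $\kappa,\theta>0$,
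$$F(y^-,\kappa y^+)\le\Phi(y^-,\theta y^+)+\kappa\,\Psi(y^-/\theta,\,y^+). \tag{10}$$
Repeated use of Step 1 gives two monotonicity properties.

(i) $\Phi$ does not decrease when $y^+$ is multiplied entrywise by a nondecreasing sequence of numbers $\ge1$.

(ii) $\Psi$ does not decrease when $y^-$ is multiplied entrywise by a nonincreasing sequence of numbers $\ge1$.

Parametrize the lower block by $\xi=C_m$ and the upper block by $\zeta=C_{m+1}$. Put
$$x^-(\xi)=\big(x_i\,dC_i/dC_m\big)_{i\le m},\qquad x^+(\zeta)=\big(x_i\,dC_i/dC_{m+1}\big)_{i>m},$$
using right derivatives. These vectors do not involve the $m$th curve. Since the other curves are convex, increasing $\zeta$ changes $x^+$ as in (i), and decreasing $\xi$ changes $x^-$ as in (ii). Expression (9) becomes
$$H(\rho)=\int_0^1F\big(x^-(\xi),\ \dot\rho(\xi)\,x^+(\rho(\xi))\big)\,d\xi .$$

Write $\theta(\xi)$ for the slope of $\rho'$, and $\xi'=(\rho')^{-1}(\zeta)$. Define
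$$\varphi(\xi)=\Phi\big(x^-(\xi),\ \theta(\xi)\,x^+(\rho'(\xi))\big),\qquad \psi(\zeta)=\Psi\big(x^-(\xi')/\theta(\xi'),\ x^+(\zeta)\big).$$
Then $H(\rho')=\int_0^1\varphi+\int_0^1\psi$.

Now take $\zeta=\rho(\xi)$. Since $\zeta\le\rho'(\xi)$, we have $\xi'\le\xi$ and $\theta(\xi')\le\theta(\xi)$. Apply (10) with $\kappa=\dot\rho(\xi)$ and $\theta=\theta(\xi)$, and then (i) and (ii). This gives
$$F\big(x^-(\xi),\ \dot\rho(\xi)\,x^+(\zeta)\big)\le\varphi(\xi)+\dot\rho(\xi)\,\psi(\rho(\xi)).$$
Integrating yields $H(\rho)\le H(\rho')$. ∎

**Proof of Lemma 4.** We first show that $F_n^R(\cdot,k)$ is regular. A *plan* assigns an action to each observation sequence $o$ of length less than $n$ whose matrix $Q_o=P(d_1)R_{z_1}\cdots P(d_t)R_{z_t}$ is nonzero. There are finitely many plans. Each has a cost linear in $x$, and $F_n^R(x,k)$ is the least of these costs.

The monotone selections assign an optimal plan to each positive $x$. Take the sets with a common plan as cells. Suppose that $x\le_r x'\le_r x''$ are positive and that $x,x''$ have the same plan. Each $Q_o$ is TP2, so $xQ_o\le_r x'Q_o\le_r x''Q_o$. By induction on the length of $o$, monotonicity forces $x'$ to select the same action as $x$ and $x''$. This proves regularity.

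Now assume $F_n^R\le F_n^{R'}$. By Lemma 3, for every $y\ge0$ and every $k'$,
$$\sum_zF_n^R(yR_z,k')\le\sum_zF_n^R(yR'_z,k')\le\sum_zF_n^{R'}(yR'_z,k').$$
Taking $y=xP(d)$ compares the expressions in braces and completes the induction. ∎

**Proof of Theorem 2.** (a) By Lemma 2, under either channel we may restrict $y$ to the finite set from $s$ to the larger of $s$ and the largest demand. The action $\max\{s,S_n(x)\}$ is optimal and monotone. Lemma 4 gives $v_n^R\le v_n^{R'}$.

Next, $-W_{n+1}=\min\{0,-\Delta_n\}$. By (8), this is also a recursion of the form in Lemma 4. It has two actions, one of which moves to an absorbing state of zero cost. That action is optimal when $\Delta_n<0$, which is a monotone rule by Lemma 2. Lemma 4 and (8) give
$$\Delta_n^R(x,k)\ge\Delta_n^{R'}(x,k)\ge L(x,k)-L(x,k-1).$$
Let $n\to\infty$. The levels $S^R(x)$, $S^{R'}(x)$ and $s^*(x)$ are the largest $k$ at which these three limits, respectively, are negative. This proves (a).

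(b) Let $g$ violate (1), with $g_i\le0$ for $i\le m$ and $g_i\ge0$ for $i>m$. Let $d(t+1)=1$ when $\mu(t)\le m$, and $d(t+1)=2$ otherwise. Let the states be independent with law
$$\pi_i=\kappa|g_i|/h\quad(i\le m),\qquad \pi_i=\kappa g_i/p\quad(i>m),$$
where $\kappa>0$ normalizes $\pi$. This instance is monotone.

The myopic level is 1 or 2, and demand is at least 1. So AC holds, and from zero inventory the myopic level is attained in every period. Each period after the first has expected cost
$$\sum_z\min\Big\{h\sum_{i\le m}\pi_ir_{iz},\ p\sum_{i>m}\pi_ir_{iz}\Big\}=\kappa\Big(\sum_{i>m}g_i-\sum_z(gR_z\mathbf 1)^+\Big).$$
This is strictly larger under $R$ than under $R'$, while the cost of the first period is the same. ∎
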